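# The Exchange Rate between Regret and Efficiency: Long Term Constraints with $\tilde O(T^{1/3})$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Long term constraints were introduced to make online convex optimization cheaper. Yet the known algorithms consult the constraints in every round, and that much effort is now known to suffice for making every decision feasible. We determine what the relaxation really saves for a polyhedral domain $Ax\le b$, measuring cost by the total number $N$ of products with $A$ or $A^\top$. We give a deterministic algorithm with $O(\sqrt T)$ regret and $\tilde O(1+T/N^{3/2})$ violation, in any dimension and without Slater's condition. When the domain contains a ball around the origin, the long term constraints can be met exactly, with regret $\tilde O(\sqrt T+T/N^{3/2})$ for convex losses and $\tilde O(1+T/N^3)$ for strongly convex losses. Thus $\tilde O(T^{1/3})$ products suffice for the whole game. These trade-offs are optimal up to logarithmic factors, even for randomized algorithms. In contrast, a deterministic algorithm that is feasible in every round needs $\Omega(T)$ products to attain $O(\sqrt T)$ regret.

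## 1. Introduction

In online convex optimization, a learner submits a point $x_t$ in each of $T$ rounds and is then shown a convex loss $f_t$. Its performance on a convex domain $\mathcal K$ is measured by the regret

$$\mathfrak R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$

Projected gradient descent attains the optimal rate $O(\sqrt T)$ (Zinkevich, 2003), but its projections can be expensive. Mahdavi, Jin and Yang (2012) proposed to avoid them by enforcing the constraints only on average over time. For linear constraints $Ax\le b$, their mirror prox algorithm has $O(T^{2/3})$ regret and violation, and it multiplies by $A$ and $A^\top$ a constant number of times per round. They asked for better bounds, for lower bounds, and for a treatment of strongly convex losses.

The bounds have since been improved. Under Slater's condition, Yu and Neely (2020) obtain $O(\sqrt T)$ regret and $O(1)$ violation. Hutchinson and Alizadeh (2025) obtain $O(\sqrt T)$ regret with every decision feasible. For linear constraints both methods use two products per round. The second result puts the original motivation in doubt, since it gives feasibility in every round at the price previously paid for feasibility on average.

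To our knowledge, all earlier dimension-free algorithms with $O(\sqrt T)$ regret for this problem access the constraints $\Omega(T)$ times. Sampling constraints (Cotter et al., 2016) makes each access cheaper but does not make accesses rarer. Sharp trade-offs between regret and oracle calls are known for a different oracle, linear optimization over $\mathcal K$ (Aggarwal, 2026; Weibel et al., 2026).

We show that the relaxation does buy efficiency, and we determine how much. The table gives the worst-case regret with $N$ products when the constraints must be met exactly. It assumes a domain of bounded aspect ratio and omits logarithmic factors.

| Requirement | Convex losses | Strongly convex losses |
|---|---|---|
| Every decision is feasible (deterministic learners) | at least $T/N^{1/2}$ | at least $T/N$ |
| Every running average is feasible | $\sqrt T+T/N^{3/2}$, tight | $1+T/N^3$, tight |

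So $N$ products under long term constraints do the work of $N^3$ products under per-round constraints.

The closest earlier work is offline. Karmarkar, O'Carroll and Sidford (2025, 2026) solve ball-simplex matrix games, and hence linear feasibility, to accuracy $\epsilon$. Their second paper needs only $\tilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir (2024) prove the matching deterministic lower bound, and Wu and Fang (2026) give lower bounds for randomized algorithms. In these terms, our result says that the whole adversarial game costs about as many products as finding one point that is feasible to accuracy $T^{-1/2}$.

We borrow two ideas from Karmarkar et al. One is to learn a low-rank model of $A$ and charge its errors to a weighted Frobenius norm. The other is to balance the length of a step against the distance moved, as in the ball acceleration of Carmon et al. (2021). The online problem has three further obstacles. A step taken with a bad model cannot be discarded, the adversary can keep the iterates moving indefinitely, and very negative regret can conceal a large violation in the Lagrangian.

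Our contributions are as follows.

- An algorithm with $O(\sqrt T)$ regret and $\tilde O(1+T/N^{3/2})$ violation for every nonempty polyhedral domain (Theorem 4).
- A variant that meets the long term constraints exactly with $\tilde O(T^{1/3})$ products. Its regret is $O(\sqrt T)$ for convex losses and logarithmic for strongly convex losses (Theorems 7 and 8).
- A lower bound for randomized learners that matches these trade-offs (Theorem 10).
- A lower bound for per-round feasibility, which gives the cubic separation (Theorem 1).

Section 2 fixes the setting. Section 3 presents the algorithm and its analysis for convex losses, and Section 4 treats strongly convex losses. Section 5 proves the matching lower bound, and Section 6 lists open questions.

## 2. Notation and Setting

We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max(a,0)$. The symbol $\circ$ is the coordinatewise product. Exponentials, square roots, maxima and minima of vectors are also coordinatewise. The notation $\tilde O$ hides powers of $\log m$ and $\log T$.

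Let $\mathcal B\subset\mathbb R^d$ be the ball of radius $R$ around the origin, and let $\Pi$ be the projection onto it. The domain is

$$\mathcal K=\{x\in\mathcal B:\ g_i(x)=a_i^\top x-b_i\le0,\ i\in[m]\},\qquad \|a_i\|\le1.$$

We assume that $\mathcal K$ is nonempty, so $b_i\ge-R$. The matrix $A$ has rows $a_i^\top$.

The losses are convex, with subgradients of norm at most $G$ throughout $\mathcal B$. After submitting $x_t\in\mathcal B$, the learner receives such a subgradient $\nabla_t$ of $f_t$ at $x_t$. If the losses are $\mu$-strongly convex, comparing subgradients at antipodal points gives $\mu R\le G$. The value $\mu=0$ stands for ordinary convexity, with $1/0=\infty$.

The learner knows $T\ge2$, $G$, $R$, $\mu$ and $b$. It accesses $A$ only through *products*: a right product returns $Av$ and a left product returns $A^\top y$, for a vector of the learner's choice. Since $\min(m,d)$ products reveal $A$, the interesting case is that of large $m$ and $d$.

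We use two measures of violation:

$$\mathfrak V_T=\max_{i\in[m]}\ \max_{0\le t\le T}\ \sum_{s=1}^t g_i(x_s),\qquad \mathfrak H_T=\sum_{t=1}^T\max_{i\in[m]}[g_i(x_t)]_+ .$$

Thus $\mathfrak V_T=0$ means that every running average lies in $\mathcal K$, while $\mathfrak H_T=0$ means that every decision does.

## 3. Long Term Constraints with Few Products

We first record that products cannot be saved if violations are counted round by round.

**Theorem 1.** *Let $G=R=1$, $0\le\mu\le1/6$, $d=2N+2$, $m=(N+1)^2$ and $b_i=1/4$ for all $i$. For every deterministic learner that uses at most $N$ products, there are a matrix $A$ and $\mu$-strongly convex losses such that*

$$\mathfrak R_T+\mathfrak H_T\ \ge\ \frac T{128}\min\Big\{\frac1{\sqrt{N+1}},\ \frac1{\mu(N+1)}\Big\}.$$

The proof is in Appendix A. Its adversary rewards a new direction after every product, and the learner cannot tell whether that direction is allowed. Under long term constraints, the learner may try the direction and correct any violation later.

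### 3.1 An Algorithm with $O(\sqrt T)$ Regret and $\tilde O(1+T/N^{3/2})$ Violation

The rounds are grouped into *blocks*, and the blocks into *epochs*. Products are used only between blocks. The learner maintains a subspace $S$, an orthonormal basis of it, and the images of the basis vectors under $A$. Adding a vector to $S$ costs at most one product. If $P$ is the projector onto $S$, then the matrix $AP$ is known.

Within a block, the learner runs a primal-dual method with $AP$ in place of $A$. The steps are of the predictor-corrector type of Chen and Teboulle (1994), and the multipliers are exponential in the accumulated violation, as in Sinha and Vaze (2024). Two further devices control the number of blocks and the error of the model.

First, each block starts from an anchor $(z,\lambda)$, and the anchor then advances only halfway to the end point of the block. This is Krasnosel'skii-Mann averaging. Here it turns movement into negative regret, which later pays for a smaller step size.

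Second, a nondecreasing vector $p$ bounds the multipliers of all anchors. When a multiplier exceeds its bound, both are reset to their geometric mean. The potential released by this reset pays for the growth of $p$. All model errors in an epoch can then be charged to the single quantity $\sum_ip_i\|a_i\|^2$.

---

**Algorithm 1: One epoch**

**Input:** a point $z\in\mathcal B$, a step size $\eta>0$, a length scale $\sigma>0$, an upper bound $\tau$ on the number of available rounds, and an integer $L\ge4$.

**Initialization:** $\lambda=p=\frac1m\mathbf 1$, $\ S=\{0\}$, $\ J=0$, and

$$\hat\tau=1+\tau/L^{3/2},\qquad \theta=\frac1{100(R+\sigma\hat\tau)}.$$

**Repeat** the following block, numbering its rounds from 1.

1. Add $z$ and $A^\top\lambda$ to $S$. Let $P$ be the projector onto $S$, and keep $P$ fixed for this block. Set $v_1=z$ and $w_1=\lambda$.

2. For $t=1,2,\dots$, compute
$$y_t=w_t\circ\exp\big(\theta(APv_t-b)\big),\qquad x_t=\Pi\big(v_t-\theta\sigma^2PA^\top y_t\big).$$
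Submit $x_t$, receive $\nabla_t$, and set
$$w_{t+1}=w_t\circ\exp\big(\theta(APx_t-b)\big),\qquad v_{t+1}=\Pi(x_t-\eta\nabla_t),$$
$$D_t^2=\|x_t-z\|^2/\sigma^2+\|\sqrt{y_t}-\sqrt\lambda\|^2 .$$
Stop when $D_t^2>1/L$, or $t=\lceil\tau/L\rceil$, or no rounds remain. Call the last index $k$. If $D_k^2>1/L$, increase $J$ by one.

3. Let $X=\sum_{t\le k}x_t$ and $Y=\sum_{t\le k}y_t$. Add $X$ and $A^\top Y$ to $S$, and set
$$z^+=\Pi\Big(\tfrac12\big(z+v_{k+1}-\theta\sigma^2(I-P)A^\top Y\big)\Big),\qquad \tilde\lambda=\lambda\circ\exp\big(\tfrac\theta2(AX-kb)\big).$$

4. Set $p^+=\max\{p,\sqrt{p\circ\tilde\lambda}\}$ and $\lambda^+=\min\{\tilde\lambda,p^+\}$. Replace $(z,\lambda,p)$ by $(z^+,\lambda^+,p^+)$.

**Until** $\Gamma:=2(\|p\|_1-1)+J/(32L)\ge10$, or no rounds remain. **Return** $z$.

---

A block uses at most six products. Apart from these, a round takes $O((m+d)(1+\dim S))$ arithmetic operations.

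We call an epoch *complete* if it ends with $\Gamma\ge10$. We always have $\Gamma\ge0$, and at the start of each block

$$\lambda\le p,\qquad\|p\|_1<6.\tag{1}$$

Dividing all points, $b$, $R$ and $\eta$ by $\sigma$, and multiplying $\theta$ by $\sigma$, turns a run of Algorithm 1 into a run with $\sigma=1$. We analyze one block in this normalization. Fix $u\in\mathcal K$ and define

$$\Phi(v,w)=\tfrac12\|v-u\|^2+\|w\|_1 .$$

**Lemma 2.** *Let $\sigma=1$. For a given block, let $P^+$ be the projector onto $S$ after step 3, and put $\pi_i=\|(P^+-P)a_i\|^2$ and $s^2=\sum_i\lambda_i\pi_i$. Then $\tilde\lambda_i\le8$ for all $i$, and*

$$\eta\sum_{t=1}^k\nabla_t^\top(x_t-u)+2\Phi(z^+,\tilde\lambda)-2\Phi(z,\lambda)\ \le\ k\eta^2G^2-\frac{D_k^2}{32}+\frac{1/L+s^2}{800}.$$

**Proof.** Put $\rho=L^{-1/2}\le1/2$. Since $k-1\le\tau/L$, the choice of $\theta$ gives

$$\theta\le\tfrac1{100},\qquad\theta R\le\tfrac1{100},\qquad\theta(k-1)\rho\le\tfrac1{100}.\tag{2}$$

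*Size of the multipliers.* Let $q_t=\theta AP(x_t-v_t)$, so that $w_{t+1}=y_t\circ e^{q_t}$ and $\|q_t\|_\infty\le\theta\|x_t-v_t\|\le0.02$. The exponents in step 2 are also at most $0.02$ in each coordinate. For $t<k$ we have $D_t\le\rho$, so $\|y_t\|_1\le(\sqrt6+\frac12)^2<8.7$ by (1). Hence $\|w_t\|_1\le8.7e^{0.02}$ for all $t\le k$, and

$$\|y_t\|_1\le10,\qquad\|w_{t+1}\|_1\le10\qquad(t\le k).\tag{3}$$

*One round.* The two projections in step 2 give

$$\tfrac12\|x_t-u\|^2-\tfrac12\|v_t-u\|^2\le\theta y_t^\top AP(u-x_t)-\tfrac12\|x_t-v_t\|^2,$$

$$\eta\nabla_t^\top(x_t-u)+\tfrac12\|v_{t+1}-u\|^2-\tfrac12\|x_t-u\|^2\le\tfrac12\eta^2G^2 .$$

Let $Q_t=\sum_iy_{t,i}q_{t,i}^2$. Apply $e^a-1\le ae^a$ to the passage from $w_t$ to $y_t$. Apply $e^a-1\le a+a^2$, valid for $|a|\le1$, to the passage from $y_t$ to $w_{t+1}$. Together these give

$$\|w_{t+1}\|_1-\|w_t\|_1\le\theta y_t^\top(APx_t-b)+Q_t .$$

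By (2) and (3), $Q_t\le\frac14\|x_t-v_t\|^2$. Also $\|\sqrt{w_{t+1}}-\sqrt{y_t}\|^2\le Q_t$. Therefore

$$Q_t-\tfrac12\|x_t-v_t\|^2\le-\|\sqrt{w_{t+1}}-\sqrt{y_t}\|^2 .$$

Write $v=v_{k+1}$ and $w=w_{k+1}$, and define the two model errors

$$\zeta=\theta(I-P)A^\top Y,\qquad\xi=\theta(I-P)X .$$

Add the inequalities above, use $APu-b\le-A(I-P)u$, and sum over the block. We obtain

$$\eta\sum_t\nabla_t^\top(x_t-u)+\Phi(v,w)-\Phi(z,\lambda)\le-\zeta^\top u+\tfrac12k\eta^2G^2-\|\sqrt w-\sqrt{y_k}\|^2.\tag{4}$$

*The half step.* Since $z$ lies in the range of $P$, we have $\zeta^\top z=0$. Nonexpansiveness of $\Pi$ then gives

$$\begin{aligned}\|z^+-u\|^2&\le\tfrac12\|z-u\|^2+\tfrac12\|v-u\|^2-\tfrac14\|v-z\|^2+\zeta^\top u-\tfrac12\zeta^\top(v-z)+\tfrac14\|\zeta\|^2\\&\le\tfrac12\|z-u\|^2+\tfrac12\|v-u\|^2-\tfrac18\|v-z\|^2+\zeta^\top u+\tfrac34\|\zeta\|^2.\end{aligned}\tag{5}$$

For the same reason, $\xi=\theta(I-P)\sum_t(x_t-z)$. By (2),

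$$\|\xi\|\le\min\{0.03,\ (1+D_k)/100\}.\tag{6}$$

Let $\delta=A\xi$. Then $\tilde\lambda_i=\sqrt{\lambda_iw_i}\,e^{\delta_i/2}\le\sqrt{60}\,e^{0.015}\le8$, which is the first claim.

Next put $h=\sqrt w-\sqrt\lambda$ and $E^2=\sum_i\lambda_i\delta_i^2$. We have the identity

$$2\tilde\lambda_i=\lambda_i+w_i-h_i^2+(\lambda_i+\sqrt{\lambda_i}\,h_i)\cdot2(e^{\delta_i/2}-1).$$

The last factor lies between $\delta_i$ and $\delta_i+\delta_i^2/2$, so its absolute value is at most $\frac32|\delta_i|$. Moreover $\sum_i\lambda_i\delta_i=(A^\top\lambda)^\top\xi=0$, because $A^\top\lambda$ lies in the range of $P$. Summing over $i$ and using Cauchy-Schwarz,

$$\begin{aligned}2\|\tilde\lambda\|_1&\le\|\lambda\|_1+\|w\|_1-\|h\|^2+\tfrac12E^2+\tfrac32\|h\|E\\&\le\|\lambda\|_1+\|w\|_1-\tfrac14\|h\|^2+\tfrac54E^2.\end{aligned}\tag{7}$$

Since $\|x_k-v\|\le\eta G$, we also have

$$D_k^2\le2\big(\|v-z\|^2+\|h\|^2+\|\sqrt w-\sqrt{y_k}\|^2+\eta^2G^2\big).$$

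Adding (4), (5) and (7) therefore bounds the left side of the lemma by

$$k\eta^2G^2-\tfrac1{16}D_k^2+\tfrac34\|\zeta\|^2+\tfrac54E^2.\tag{8}$$

*The model errors.* By step 3, both $\xi$ and $\zeta$ lie in the range of $P^+-P$. Thus $|\delta_i|\le\sqrt{\pi_i}\,\|\xi\|$. Using (6) and $s^2\le6$,

$$E\le s\|\xi\|\le(s+\sqrt6D_k)/100 .$$

As $(P^+-P)A^\top\lambda=0$, we may write

$$\zeta=\theta\sum_t\sum_i(y_{t,i}-\lambda_i)(P^+-P)a_i .$$

Let $H_t=\|\sqrt{y_t}-\sqrt\lambda\|$. By (1) and (3), $H_t\le\min\{D_t,4\}$. Now use

$$|y_{t,i}-\lambda_i|\le(\sqrt{y_{t,i}}-\sqrt{\lambda_i})^2+2\sqrt{\lambda_i}\,|\sqrt{y_{t,i}}-\sqrt{\lambda_i}|$$

together with $\pi_i\le1$ and Cauchy-Schwarz. Treating $t<k$ and $t=k$ separately through (2), we get

$$\|\zeta\|\le\theta\sum_tH_t(H_t+2s)\le(\rho+2s+9D_k)/100 .$$

Consequently

$$\tfrac34\|\zeta\|^2+\tfrac54E^2\le10^{-4}\big(3\rho^2+12s^2+200D_k^2\big)\le\frac{D_k^2}{32}+\frac{\rho^2+s^2}{800}.$$

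Substituting this in (8) proves the lemma. ∎

We now sum over the blocks of an epoch, with $\sigma$ arbitrary again.

**Proposition 3.** *Suppose that an epoch starts at $z_{\rm in}$, plays $\tau_0\le\tau$ rounds, and returns $z_{\rm out}$ with final value $\Gamma$.*

*(i) It uses at most $1926L$ products, and $\dim S=O(L)$.*

*(ii) For every $u\in\mathcal K$,*

$$\sum_t\nabla_t^\top(x_t-u)\le\frac{\|z_{\rm in}-u\|^2-\|z_{\rm out}-u\|^2+(3-\Gamma)\sigma^2}{\eta}+\eta G^2\tau_0 .$$

*(iii) For every $i$, the sum of $g_i(x_t)$ over any initial segment of the epoch is at most*

$$V(\sigma):=400\ln(7m)\,(R+\sigma\hat\tau).$$

**Proof.** The stopping rule gives $J\le320L$. Every block not counted by $J$ has $\lceil\tau/L\rceil$ rounds, except possibly the last block. There are therefore at most $L$ such blocks, and at most $321L$ blocks in all. This proves (i).

For (ii), rescale to $\sigma=1$. If $\tilde\lambda_i\le p_i$, step 4 gives $\lambda_i^+=\tilde\lambda_i$ and $p_i^+=p_i$. Otherwise it gives $\lambda_i^+=p_i^+=(p_i\tilde\lambda_i)^{1/2}$. In both cases

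$$\lambda_i^++p_i^+\le\tilde\lambda_i+p_i,\qquad\lambda_i^+p_i^+=\tilde\lambda_ip_i.\tag{9}$$

The projectors $P^+-P$ of different blocks are mutually orthogonal. So for each $i$, the numbers $\pi_i$ sum to at most $1$ over the epoch. Every anchor $\lambda$ used by a block is bounded by the value of $p$ at the start of the last block. By (1), the numbers $s^2$ thus sum to at most $6$.

By the first part of (9), the inequalities of Lemma 2 telescope in the potential $2\Phi(z,\lambda)+2\|p\|_1$. Their last terms sum to at most $(321+6)/800<1$, and the terms $D_k^2/32$ sum to at least $J/(32L)$. Initially $\|\lambda\|_1=\|p\|_1=1$. Dropping the final $2\|\lambda\|_1\ge0$ gives

$$\eta\sum_t\nabla_t^\top(x_t-u)+\|z_{\rm out}-u\|^2+\Gamma\le\|z_{\rm in}-u\|^2+3+\eta^2G^2\tau_0 .$$

Undoing the scaling proves (ii).

For (iii), the second part of (9) and induction show that at the end of each block

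$$m^{-2}\exp\Big(\frac\theta2\sum_tg_i(x_t)\Big)=\lambda_i^+p_i^+=\tilde\lambda_ip_i\le48,$$

where the sum runs over the epoch so far. That sum is therefore at most $4\ln(7m)/\theta=V(\sigma)$. Any round can be made the end of a block by declaring that no rounds remain, and doing so changes none of the decisions up to that round. ∎

A complete epoch has negative regret. This allows the next epoch to use half the step size at no net cost.

**Theorem 4.** *Let $L\ge4$. Run epochs $j=0,1,\dots$ with $z=0$, $\sigma=R$, $\tau=T$ and $\eta_j=2^{-j}R/(G\sqrt T)$ until the game ends. This uses at most $1000L\log_2(4T)$ products, and*

$$\mathfrak R_T\le5GR\sqrt T,\qquad\mathfrak V_T\le200R\ln(7m)\log_2(4T)\Big(2+\frac T{L^{3/2}}\Big).$$

**Proof.** Fix $u\in\mathcal K$. By Proposition 3(ii), epoch $j$ contributes at most $(5-\Gamma)2^jGR\sqrt T$ to $\sum_t\nabla_t^\top(x_t-u)$. Let $j_*$ be the index of the last epoch. All earlier epochs are complete, so by convexity

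$$\mathfrak R_T\le5GR\sqrt T\Big(2^{j_*}-\sum_{j<j_*}2^j\Big)=5GR\sqrt T .$$

No epoch contributes less than $-2GRT$. Hence epoch $j$ can be complete only if $2^j\le\frac25\sqrt T$, and there are at most $\frac12\log_2(4T)$ epochs. Multiply the bounds of Proposition 3(i) and (iii) by this number. ∎

**Remark 5.** Taking $L\approx T^{1/3}$ gives $\tilde O(\sqrt T)$ violation with $O(T^{1/3}\log T)$ products. Taking $L\approx T^{2/3}$ gives $O(\log m\log T)$ violation, still with a sublinear number of products. With zero losses, the theorem recovers the $\tilde O(\epsilon^{-2/3})$ bound of Karmarkar et al. (2026) for linear feasibility. The vector $p$ does the amortization for which they use their prox multi-point method.

### 3.2 An Algorithm with $O(\sqrt T)$ Regret and No Long Term Violation

To meet the constraints exactly, we need some slack at a known point.

**Assumption 1.** *There is a known $r\in(0,R]$ with $b_i\ge r$ for all $i$. We write $\kappa=R/r$ and $\omega=\kappa\ln(7m)$.*

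For unit rows, this says that $\mathcal K$ contains the ball of radius $r$ around the origin, which Mahdavi et al. (2012) assume throughout. A round spent at the origin lowers every cumulative violation by at least $r$. The learner can therefore pay for the violation of an epoch before starting it. This reproduces the regret inequality of projected gradient descent, up to an additive term.

**Proposition 6.** *Let Assumption 1 hold. Let $z_{\rm in}\in\mathcal B$, $L\ge4$, $\tau\ge1$ and $\eta\ge R/(2G\tau)$, and put*

$$W=1600\,\omega GR+\eta\,(1600\,\omega G\hat\tau)^2 .$$

*There is a deterministic procedure that plays any given number of rounds up to $\tau$, uses $O(L\log(2\tau))$ products, and keeps all partial sums of each $g_i$ nonpositive. It returns a point $z_{\rm out}\in\mathcal B$ such that for all $u\in\mathcal K$,*

$$\sum_t\nabla_t^\top(x_t-u)\le\frac{\|z_{\rm in}-u\|^2-\|z_{\rm out}-u\|^2}\eta+\eta G^2\tau+4W .$$

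**Proof.** For $j=0,1,\dots$, let $\sigma_j^2=2^j\eta W$. First submit the origin for $\lceil V(\sigma_j)/r\rceil$ rounds. Then run Algorithm 1 with parameters $\eta,\sigma_j,\tau,L$. Epoch $0$ starts at $z_{\rm in}$, and each later epoch starts at the point returned by its predecessor. If the rounds run out while the learner is at the origin, regard epoch $j$ as empty, with $\Gamma=0$. By Proposition 3(iii), all partial sums of $g_i$ are nonpositive.

Since $V(\sigma_j)\ge r$, the rounds at the origin before epoch $j$ contribute at most

$$2GR\,V(\sigma_j)/r=800\,\omega G(R+\sigma_j\hat\tau)\le\sigma_j^2/\eta=2^jW .$$

Here we used $\sigma_j^2\ge1600\eta\omega GR$ and $\sigma_j\ge1600\eta\omega G\hat\tau$.

Add these contributions to the bounds of Proposition 3(ii). The distance terms telescope, and index $j$ leaves a term $(4-\Gamma)2^jW$. Let $j_*$ be the last index. Since $\Gamma\ge10$ for $j<j_*$,

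$$\sum_t\nabla_t^\top(x_t-u)\le\frac{\|z_{\rm in}-u\|^2-\|z_{\rm out}-u\|^2}\eta+\eta G^2\tau+(6-2^{j_*+1})W .$$

This gives the stated inequality.

The left side is at least $-2GR\tau$, and the first term on the right is at most $4R^2/\eta\le8GR\tau$. As $W\ge10GR+\eta G^2$, it follows that $2^{j_*+1}\le6+\tau$. Proposition 3(i) now bounds the number of products. ∎

**Theorem 7.** *Under Assumption 1, for every $L\ge4$ there is a deterministic learner that uses $O(L\log T)$ products and has $\mathfrak V_T=0$ and*

$$\mathfrak R_T=O\Big(GR\Big(\sqrt T+\omega+\frac{\omega T}{L^{3/2}}\Big)\Big).$$

*In particular, for $T\ge\omega^2$, regret $O(GR\sqrt T)$ is attained with $O(\omega^{2/3}T^{1/3}\log T)$ products.*

**Proof.** Take $\tau=T$. If $\omega\hat\tau>T$, submit the origin in every round, for a regret of at most $GRT\le GR\omega\hat\tau$. Otherwise apply Proposition 6 with $z_{\rm in}=0$ and

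$$\eta=\frac R{G(\sqrt T+\omega\hat\tau)}\ge\frac R{2GT}.$$

Each of $R^2/\eta$, $\eta G^2T$ and $W$ is $O(GR(\sqrt T+\omega\hat\tau))$. For the last claim, take $L=\lceil4\omega^{2/3}T^{1/3}\rceil$. ∎

## 4. Strongly Convex Losses

Strong convexity permits a step size of order $1/(\mu t)$. The main term of $W$ is proportional to the step size, so the trade-off improves.

**Theorem 8.** *Let Assumption 1 hold, and let the losses be $\mu$-strongly convex with $\mu>0$. For every $L\ge4$ there is a deterministic learner that uses $O(L\log^2T)$ products and has $\mathfrak V_T=0$ and*

$$\mathfrak R_T=O\Big(\Big(\frac{G^2}\mu+\omega GR\Big)\log T+\frac{\omega^2G^2}\mu\Big(1+\frac T{L^3}\Big)\Big).$$

*In particular, regret logarithmic in $T$ is attained with $O(T^{1/3}\log^2T)$ products.*

**Proof.** Divide the game into stages $\ell=0,1,\dots$ of lengths $\tau_\ell=2^\ell$, truncating the last one. In stage $\ell$, apply Proposition 6 from a point $z_\ell$ with $\tau=\tau_\ell$ and $\eta_\ell=2/(\mu\tau_\ell)$. The condition on the step size holds because $\mu R\le G$.

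Let $z_\ell'$ be the returned point and $\bar x_\ell$ the average decision of the stage. Set $z_0=0$ and $z_{\ell+1}=(z_\ell'+\bar x_\ell)/2$.

Strong convexity gives $f_t(x_t)-f_t(u)\le\nabla_t^\top(x_t-u)-\frac\mu2\|x_t-u\|^2$. For a stage of full length, Jensen's inequality gives

$$\frac{\|z_\ell'-u\|^2}{\eta_\ell}+\frac\mu2\sum_t\|x_t-u\|^2\ge\frac{\|z_\ell'-u\|^2+\|\bar x_\ell-u\|^2}{\eta_\ell}\ge\frac{\|z_{\ell+1}-u\|^2}{\eta_{\ell+1}}.$$

The distance terms therefore telescope, and

$$\mathfrak R_T\le\frac{\mu R^2}2+\sum_\ell O\Big(\frac{G^2}\mu+\omega GR+\frac{\omega^2G^2}\mu\Big(\frac1{\tau_\ell}+\frac{\tau_\ell}{L^3}\Big)\Big).$$

There are $O(\log T)$ stages, with $\sum_\ell1/\tau_\ell\le2$ and $\sum_\ell\tau_\ell\le2T$. Finally, $\mu R^2\le G^2/\mu$. ∎

## 5. A Matching Lower Bound

We now show that these trade-offs cannot be improved, even when the learner is randomized and the loss is fixed and known. An algorithm here is a measurable rule, defined for every sequence of answers, that never exceeds its budget of products.

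As in Wu and Fang (2026), the hardness comes from linear systems. We need the following particular form, which is proved in Appendix B.

**Lemma 9.** *For every even $n\ge16$ and every $\beta>0$, there is a random $n\times n$ matrix $M$ with two properties.*

*(i) With probability at least $0.9$, all rows of $M$ have norm at most $1$, and some unit vector $u$ satisfies $u_1\ge1/(20\sqrt n)$ and $\|Mu\|\le\beta$.*

*(ii) The output $x$ of any randomized algorithm that uses at most $n/2-1$ products satisfies $x_1\le800\,n\|Mx\|_\infty$ with probability at least $0.9$.*

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Let $G=R=1$, $4\le\kappa\le N$, $0\le\mu\le1/6$, $d=2N+9$, $m=4N+16$, and $b_i=1/\kappa$ for all $i$. There is a $\mu$-strongly convex loss $f$, used in every round, such that every randomized learner with at most $N$ products satisfies, for some $A$ and with probability at least $8/9$,*

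$$\mathfrak R_T+\kappa\,\mathfrak V_T\ \ge\ cT\min\Big\{\frac\kappa{N^{3/2}},\ \frac{\kappa^2}{\mu N^3}\Big\}.$$

**Proof.** Let $n=2N+8\le4N$, and put

$$\epsilon=\frac\kappa{128000\,n^{3/2}},\qquad h=\min\Big\{\frac12,\frac\epsilon\mu\Big\},\qquad\nu=\frac h{20\sqrt n}.$$

Write a point as $(\alpha,x)\in\mathbb R\times\mathbb R^n$. In this proof, $x_1$ denotes the first coordinate of $x$. With $M$ from Lemma 9, the $2n$ constraints and the loss are

$$\frac{2\alpha}\kappa\pm\frac12(Mx)_i\le\frac1\kappa,$$

$$f(\alpha,x)=\tfrac12\big(\tfrac12-\alpha\big)+\tfrac12[\nu-x_1]_++\tfrac\mu2\big((\alpha-\tfrac12)^2+\|x\|^2\big).$$

The subgradients of $f$ on $\mathcal B$ have norm at most $1/\sqrt2+1/4<1$. One product with $A$ is simulated by one product with $M$.

On the event in Lemma 9(i), the rows of $A$ have norm at most $1$. For small $\beta$, the point $(\frac12-\kappa\beta/4,\ hu)$ lies in $\mathcal K$, and its loss tends to $\mu h^2/2\le h\epsilon/2$ as $\beta\to0$. Fix $\beta$ so that this loss is at most $3h\epsilon/4$.

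Let $(\bar\alpha,\bar x)$ be the learner's average decision, and apply Lemma 9(ii) to the output $\bar x$. On the event given there, the definition of $\mathfrak V_T$ yields

$$\tfrac12-\bar\alpha+\frac{\kappa\mathfrak V_T}{2T}\ge\frac\kappa4\|M\bar x\|_\infty\ge\gamma[\bar x_1]_+,\qquad\gamma=\frac\kappa{3200n}\le1 .$$

Hence

$$f(\bar\alpha,\bar x)+\frac{\kappa\mathfrak V_T}{4T}\ge\tfrac12\big(\gamma[\bar x_1]_++[\nu-\bar x_1]_+\big)\ge\frac{\gamma\nu}2=h\epsilon .$$

By convexity, $\mathfrak R_T+\kappa\mathfrak V_T\ge Th\epsilon/4$ when both events hold. Conditionally on the first event, the second has probability at least $8/9$. So the same is true for some fixed matrix in the first event. ∎

For $\mathfrak V_T=0$ and $N\ge\kappa$, Theorem 10 matches the better of Theorems 7 and 8 in its dependence on both $N$ and $\kappa$, up to logarithmic factors. The terms of order $\sqrt T$ and $\log T$ are unavoidable already for $A=0$ (Abernethy et al., 2009).

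Taking $\kappa=N$ and $\mu=0$ shows that regret below $cT/(2\sqrt N)$ forces $\mathfrak V_T\ge cT/(2N^{3/2})$. So the violation in Theorem 4 is optimal, up to logarithmic factors, for large $T$ and $N\le T^{2/3}$.

## 6. Conclusion

For polyhedral domains, we have determined the trade-off between regret, long term violation and the number of products with the constraint matrix, up to logarithmic factors. Optimal regret with exact long term feasibility takes about $T^{1/3}$ products. A deterministic learner that is feasible in every round needs about $T$.

Several questions remain. Theorem 1 covers only deterministic learners, and we do not know the randomized cost of per-round feasibility. Our algorithm spends $O((m+d)L)$ arithmetic operations per round on its model, and we have not optimized this overhead, the constants or the logarithms. Finally, the analysis uses the linearity of the constraints, and we have not addressed which nonlinear constraints allow a similar saving.

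## Appendix A. Proof of Theorem 1

We use a resisting oracle that hides each new piece of $A$ from earlier queries on both sides, in the manner of Kornowski and Shamir (2024). Since the learner is deterministic, the resulting instance can afterwards be fixed in advance.

For $k\in[N+1]$, let phase $k$ consist of the rounds whose decision is submitted after exactly $k-1$ products. Fix a unit vector $e_0$. At the start of phase $k$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all right queries so far. This imposes at most $2N+1<d$ conditions. The loss in phase $k$ is

$$f_t(x)=\tfrac12\big(\tfrac12-e_0^\top x\big)-\tfrac14e_k^\top x+\tfrac\mu2\|x-e_0/2\|^2 .$$

Its gradient has norm less than $1$ on $\mathcal B$. Put

$$\nu=\min\Big\{\frac1{3\sqrt{N+1}},\ \frac1{16\mu(N+1)}\Big\}.$$

Split the rows into $N+1$ groups of size $N+1$. Group $k$ has rows $(e_0+\phi_ie_k)/2$, where $\phi\in[-1,1]^{N+1}$ is chosen at the end of phase $k$, before the next product is answered.

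Call the phase *marked* if it is nonempty and the average of $e_k^\top x_t$ over it exceeds $\nu$. For an unmarked phase, take $\phi=0$. For a marked phase, take a nonzero $\phi$ orthogonal to the restrictions of all earlier left queries to group $k$. There are at most $N$ of these, so such a vector exists. Scale it so that $\max_i\phi_i=\|\phi\|_\infty=1$.

Products are answered as if the undecided groups had $\phi=0$. By the two orthogonality conditions, all answers agree with the final matrix.

The point $u=e_0/2+2\nu\sum_{k\text{ unmarked}}e_k$ has norm at most $1$ and satisfies all constraints. Let $h_t=\max_i[g_i(x_t)]_+$.

- In a marked phase, $h_t\ge(e_0^\top x_t+e_k^\top x_t-\frac12)/2$. So $f_t(x_t)+h_t\ge e_k^\top x_t/4$, which averages at least $\nu/4$. Also $f_t(u)\le2\mu\nu^2(N+1)$.
- In an unmarked phase, $h_t\ge(e_0^\top x_t-\frac12)/2$. So $f_t(x_t)+h_t\ge-e_k^\top x_t/4$, which averages at least $-\nu/4$. Also $f_t(u)\le-\nu/2+2\mu\nu^2(N+1)$.

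Summing over the phases gives

$$\mathfrak R_T+\mathfrak H_T\ge T\big(\nu/4-2\mu\nu^2(N+1)\big)\ge T\nu/8,$$

which implies the theorem. ∎

## Appendix B. Proof of Lemma 9

The proof uses the fact that a Gaussian matrix keeps an independent Gaussian corner after adaptive queries. Braverman et al. (2020) used this idea for linear regression. We combine it with a change of measure.

Let $\mathbb P_0$ be the law of an $n\times n$ matrix $Z$ with independent standard Gaussian entries. By Gram-Schmidt, $|\det Z|$ is a product of independent variables $\chi_1,\dots,\chi_n$, where $\chi_j$ has the chi distribution with $j$ degrees of freedom. For $0<a<1$, let $\mathbb P_a$ have density proportional to $|\det Z|^{-a}$ with respect to $\mathbb P_0$. Under $\mathbb P_a$ the factors remain independent, with $j-a$ degrees of freedom. We take $M=Z/(2\sqrt n)$ with $Z\sim\mathbb P_a$.

*Part (i).* As $a\uparrow1$, the first factor tends to zero in probability and the others stay bounded in probability. The least singular value of $Z$ is at most $|\det Z|^{1/n}$. Fix $a$ so that it is at most $\beta$ with probability at least $0.95$.

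The law $\mathbb P_a$ is invariant under right multiplication by orthogonal matrices. So the corresponding right singular vector $u$ is uniform on the sphere, up to a sign that we choose to make $u_1\ge0$. A coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. Hence $u_1<1/(20\sqrt n)$ has probability at most $0.04$.

The determinant is homogeneous of degree one in each row. So under $\mathbb P_a$, each row norm has the chi distribution with $n-a$ degrees of freedom. The probability that some row norm exceeds $2\sqrt n$ is at most $ne^{-n/2}\le0.01$. This proves (i).

*Part (ii).* Fix the random bits of the algorithm, and append its output $x$ as a final right query. After each right query $v$, also reveal the answer to the left query $Zv$. The left queries now span a space $U$ of dimension at most $n/2$. Add further left queries, by a fixed rule, until $\dim U=n/2$. Let $V$ be the span of the right queries, so that $ZV\subseteq U$.

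Under $\mathbb P_0$, given this transcript, the block of $Z$ from $V^\perp$ to $U^\perp$ is standard Gaussian and the rest of $Z$ is known. This follows by induction on the queries, since each answer reveals one more row or column of the remaining block in a suitable orthonormal basis.

Almost surely $Z$ is invertible. It is block triangular as a map from $V\oplus V^\perp$ to $ZV\oplus(ZV)^\perp$. The first diagonal block is known. The second has $n/2-\dim V$ known rows and $n/2$ Gaussian rows. Projecting the Gaussian rows onto the orthogonal complement of the known rows gives

$$|\det Z|=\Delta\cdot|\det Z'| .$$

Here $\Delta$ is a function of the transcript, and $Z'$ is a standard Gaussian matrix of order $n/2$ that is independent of the transcript.

The characteristic function of $\ln\chi_j$ is a nonzero multiple of a value of the gamma function, so it never vanishes. Dividing characteristic functions shows that $\Delta$ has the law of $\prod_{j>n/2}\chi_j$.

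The likelihood ratio of the transcript under $\mathbb P_a$ with respect to $\mathbb P_0$ is $\Delta^{-a}/\mathbb E_0\Delta^{-a}$. By Jensen's inequality, its second moment under $\mathbb P_0$ is at most

$$\big(\mathbb E_0\Delta^{-2}\cdot\mathbb E_0\Delta^2\big)^a\le\prod_{j=n/2+1}^n\frac j{j-2}=\frac{4(n-1)}{n-2}\le5 .$$

The event $F=\{x_1>400\|Zx\|\}$ is determined by the transcript. It implies that the first column of $Z$ is within distance $1/400$ of the span of the other columns. Under $\mathbb P_0$, this distance is the absolute value of a standard Gaussian, so $\mathbb P_0(F)\le1/500$. By Cauchy-Schwarz, $\mathbb P_a(F)\le\sqrt{5/500}=0.1$.

Outside $F$, we have $x_1\le400\sqrt n\,\|Zx\|_\infty=800\,n\|Mx\|_\infty$. ∎
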